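# Total Identity Loss in Deterministic Flow Matching: A Causal Uncertainty Principle for Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching is attractive for counterfactual generation because its ordinary differential equation is expected to define an invertible map, so that the output remembers the individual it came from. We prove that almost all of this memory can be lost, without any injected noise.

For every $n\ge2$ and $\varepsilon>0$ we construct two strictly positive $C^\infty$ densities on $\mathbb R^n$, with arbitrarily light tails, such that the flow-matching velocity is smooth for $0<t<1$ and exactly one process follows it with the correct marginals. The input and output of this process are **independent up to $\varepsilon$ in total variation**. Such pairs of densities are weakly dense among all pairs of distributions.

We also prove that $\varepsilon=0$ is impossible, through an explicit lower bound on the correlation between input and output.

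## 1 Introduction

A counterfactual generator has two jobs. It should turn a factual law $\mu$ into an interventional law $\nu$, and its output should still depend on the individual it was given. Drawing a fresh sample from $\nu$ does the first job and fails the second completely.

Flow matching starts from exactly this independent coupling (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). It joins independent samples of $\mu$ and $\nu$ by straight lines, averages the velocities of the lines through each point, and integrates the resulting ODE. The averaging is expected to convert independence into an invertible map.

Wu, Xie and Li (2026) questioned the reliability of such deterministic counterfactuals. They argued that a flow can become singular, which they call *manifold tearing*, and that a valid transport must then give up some of the individual's identity. Their proposed mechanism is the crossing of optimal trajectories when the target lies beyond an *event horizon*.

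That mechanism is not available in $\mathbb R^n$. Displacement interpolation is injective before the final time (McCann, 1997), and translating the target only translates the output. We use none of their results, but we take up their question: *how much identity can a noiseless generative flow lose?*

### 1.1 Summary of Contributions

Write $Z_0$ and $Z_1$ for the input and output of flow matching.

1. **Total identity loss (Theorem 7).** In every dimension $n\ge2$ there is a weakly dense set of pairs of positive, smooth, light-tailed densities for which the flow-matching process is unique and
$$d_{\rm TV}\big(\mathrm{Law}(Z_0,Z_1),\ \mu\otimes\nu\big)\le\varepsilon .$$
No test of an input–output pair, however fine its resolution, distinguishes the counterfactual from a fresh sample with advantage above $\varepsilon$.

2. **No solver avoids the loss (Corollary 8).** Every deterministic selection of ODE solutions has almost entirely wrong intermediate marginals. Consistent approximate samplers, including those with vanishing adaptive noise, converge to the nearly independent coupling.

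3. **The loss is never complete (Theorem 9).** For densities with finite variance, $Z_0$ and $Z_1$ are positively correlated. We bound the correlation from below in terms of the two entropies.

**The mechanism.** Two rare outliers in $\nu$ sweep faint copies of $\mu$ across the data at a very early time. If $\mu$ contains a distant striped component, this sweep shears the data. As the stripes become finer, the shear imitates random noise.

We begin with an idealized system in which genuine noise makes the endpoints nearly independent. We then replace the sources of noise by shears, one at a time. Before each replacement we install a much weaker source of noise closer to an end of the time interval, which keeps the total variation estimate intact. In the limit no noise is left, but the estimate survives.

## 2 Related Work

**Well-posedness of flow matching.** Liu et al. (2023) assume that the ODE has a unique solution. Mena et al. (2025) prove this for classes of log-concave densities and of smooth densities on bounded convex sets.

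Hertrich et al. (2025) show that uniqueness fails for the training coupling $Y=-X$, whose lines all meet at one point. They also give a criterion for uniqueness based on a smooth positive source density. Theorem 7 shows that any such criterion needs uniform control at infinity. Chambolle and Hertrich (2026) study weak rectified couplings, which need not be maps. Our examples use the standard independent training coupling, and their process is unique although it is far from deterministic.

**Spontaneous stochasticity.** Rough velocity fields can split trajectories. This is known for incompressible fields (Aizenman, 1978; Depauw, 2003), for Brownian flows (Le Jan and Raimond, 2002), and for cascades of alternating shears (Drivas et al., 2022; Colombo et al., 2023). We borrow the idea of shears accumulating at a singular time.

In those works the field is prescribed directly. Here it is a conditional expectation determined by two densities, so a change made to control one time affects the other times too.

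**Iterative constructions.** Smooth maps can approximate non-deterministic couplings weakly (Brenier and Gangbo, 2003). This alone says nothing about total variation: a coupling induced by a map is at distance $1$ from the product of two densities. Our induction overcomes this difficulty. Its successive choice of frequencies is in the spirit of Anosov and Katok (1970).

## 3 Mathematical Preliminaries

We write $B_R$ for the closed ball of radius $R$ about the origin and $|\mu|$ for the mass of a measure. The total variation norm is $\|\cdot\|$, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 3.1 The Flow-Matching Process

It is convenient not to normalize. Let $\mu,\nu$ be finite nonzero measures on $\mathbb R^n$ with finite second moments. Let $X,Y$ be independent with laws $\mu/|\mu|$ and $\nu/|\nu|$, and put
$$X_t=(1-t)X+tY,\qquad v_t(z)=\mathbb E[\,Y-X\mid X_t=z\,].$$

**Definition 1 (Flow-Matching Process).** A *flow-matching process* for $(\mu,\nu)$ is a random absolutely continuous path $(Z_t)_{0\le t\le1}$ such that $Z_t$ has the law of $X_t$ for every $t$, and almost surely $\dot Z_t=v_t(Z_t)$ for almost every $t$.

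Such a process always exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). That principle says that a weakly continuous curve of probability measures, solving the continuity equation with a velocity square-integrable along the curve, is the family of marginals of a random integral curve.

When the process is unique in law, we put
$$\Pi(\mu,\nu)=|\mu||\nu|\,\mathrm{Law}(Z_0,Z_1).$$
This measure has the same marginals as $\mu\otimes\nu$. Exchanging $\mu$ and $\nu$ reverses time.

Set $s=t/(1-t)$ and $W_s=(1+s)Z_t$. Then $W_s$ has the law of $X+sY$, and its velocity at $w$ is $\mathbb E[Y\mid X+sY=w]$. If $\mu$ has density $\rho$, the equation becomes
$$W_s'=\frac Jp(s,W_s),\qquad p(s,w)=\int\rho(w-sy)\,\nu(dy),\qquad J(s,w)=\int y\,\rho(w-sy)\,\nu(dy).\tag{1}$$
In this form one sees that translating or dilating one marginal only translates or dilates the corresponding endpoint.

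### 3.2 Compactly Supported Data

**Lemma 2 (Determinism and Continuity).** *Let $\mu,\nu$ be supported in $B_R$, and let $\mu$ have a smooth density $\rho$.*

*(a) The process is unique, and almost surely $p(s,W_s)>0$ for all $s\ge0$. There is a Borel map $F$ with $Z_1=F(Z_0)$.*

*(b) Let $(\mu_j,\nu_j)$ be further such pairs in the same ball. For almost every $x$ with $\rho(x)>0$, if $(p_j,J_j)\to(p,J)$ locally uniformly near the trajectory starting at $x$, then $F_j(x)\to F(x)$.*

*(c) In particular, if $\rho_j\to\rho$ uniformly and $\nu_j\to\nu$ weakly, then $\Pi(\mu_j,\nu_j)\to\Pi(\mu,\nu)$ weakly.*

**Proof.** The functions $p,J$ are smooth on $[0,\infty)\times\mathbb R^n$, and $|J|\le Rp$. We use the argument by which Berndl et al. (1995) keep Bohmian trajectories away from nodes. For any flow-matching process, any $S<\infty$ and any $h>0$,
$$\mathbb E\int_0^S\Big|\frac d{ds}\log\big(p(s,W_s)+h\big)\Big|\,ds\le\frac1{|\mu||\nu|}\int_0^S\!\!\int\big(|\partial_sp|+R|\nabla p|\big)\,dw\,ds<\infty .$$
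Almost surely $p(0,W_0)>0$. If $p$ vanished later on the path, the integral on the left would tend to infinity as $h\to0$. By Fatou's lemma this has probability zero. The field is smooth on $\{p>0\}$, so the path is determined by $W_0$. This proves (a).

In (b), continuous dependence for ODEs gives convergence of the trajectories on bounded intervals of $s$. The bound $|Z_1-Z_t|\le2R(1-t)$ then gives convergence of the endpoints. Under the hypotheses of (c), formula (1) shows that $p_j,J_j$ converge locally uniformly everywhere, so (b) applies. ∎

### 3.3 Diffuse Kernels

A *kernel* $K$ assigns measurably to each point $z$ a measure $K(z,\cdot)$ of mass at most one. It acts on measures by $K\pi=\int K(z,\cdot)\,\pi(dz)$, and this action does not increase $\|\cdot\|$. We call $K$ *diffuse* if every $K(z,\cdot)$ is absolutely continuous.

**Lemma 3 (From Weak to Strong Convergence).** *Let $H,H'$ be diffuse kernels on $\mathbb R^n$ that vanish for $z\notin B_R$. Let $\pi_j\to\pi$ weakly on $\mathbb R^n\times\mathbb R^n$. Suppose that on $B_{2R}$ both marginals of $\pi_j$ have densities bounded by a constant $c$. Then $\|(H\otimes H')(\pi_j-\pi)\|\to0$.*

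**Proof.** The map $z\mapsto H(z,\cdot)$ belongs to $L^1(\mathbb R^n;L^1(\mathbb R^n))$. Approximate it in that space by a finite sum $\tilde H=\sum_ia_i(z)g_i$, where $g_i\in L^1$ and the $a_i$ are continuous and supported in the interior of $B_{2R}$. Replacing $H$ by $\tilde H$ changes $(H\otimes H')\pi_j$ and $(H\otimes H')\pi$ by at most $c$ times the approximation error.

Since $\sup_z\|\tilde H(z,\cdot)\|<\infty$, we can then replace $H'$ in the same way. For two finite sums, the claim follows directly from weak convergence. ∎

## 4 Manifold Tearing: The Shear Created by Two Outliers

Fix a unit vector $e$. For a density $\rho$, define the mass behind a point and the mass of its whole line:
$$M(x)=\int_{-\infty}^0\rho(x+\tau e)\,d\tau,\qquad \ell(x)=\int_{-\infty}^{\infty}\rho(x+\tau e)\,d\tau .$$
The next lemma computes the effect of adding two distant atoms to $\nu$. They rearrange $\mu$ along lines and leave, after which the original flow takes over.

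**Lemma 4 (Outlier Lemma).** *Let $\mu$ have a smooth density $\rho$ supported in $B_R$. Let $\nu$ be supported within distance $R$ of its barycenter $\bar y$, and let $F$ be the map of Lemma 2. For $0<\theta\le\frac12$ and $V\ge4R$ put*
$$\nu^V=\nu+\frac{\theta|\nu|}{2(1-\theta)}\big(\delta_{\bar y+Ve}+\delta_{\bar y-Ve}\big).$$
*For $\mu$-almost every $z$ there is a unique point $x=T(z)$ on the line $z+\mathbb Re$ with*
$$M(x)=(1-\theta)M(z)+\tfrac\theta2\,\ell(z),\tag{2}$$
*and $(1-\theta)T_\#\mu\le\mu$. Moreover, there are maps $T_V$ such that*
$$\Pi(\mu,\nu^V)\ \ge\ |\nu|\,(T_V,F)_\#\mu\tag{3}$$
*and the following hold.*

*(a) Along any sequence $V\to\infty$, we have $T_V\to T$ $\mu$-almost everywhere.*

*(b) Suppose $\rho$ is constant on the ball of radius $2r$ about $z$, and $\theta\ell(z)<r\rho(z)$. If $V>4R^2/r$, then $T_V(z)=T(z)$.*

**Proof.** We may assume $|\mu|=|\nu|=1$ and $\bar y=0$. Then $\nu^V$ is proportional to $(1-\theta)\nu+\frac\theta2(\delta_{Ve}+\delta_{-Ve})$.

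**Step 1: The line flow.** First replace $\nu$ by $\delta_0$ and $V$ by $1$, and call the time variable $\sigma$. Then (1) reads
$$p^0=(1-\theta)\rho(w)+\tfrac\theta2\big(\rho(w-\sigma e)+\rho(w+\sigma e)\big),\qquad J^0=\tfrac\theta2\big(\rho(w-\sigma e)-\rho(w+\sigma e)\big)e .$$
Trajectories move along lines parallel to $e$. They conserve
$$Q(\sigma,w)=(1-\theta)M(w)+\tfrac\theta2\big(M(w-\sigma e)+M(w+\sigma e)\big),\tag{4}$$
because $\partial_\sigma Q=-\langle J^0,e\rangle$ and $\partial_eQ=p^0$.

At $\sigma=4R$ the three copies of $\rho$ have disjoint supports. By Lemma 2, for $\mu$-almost every $z$, the trajectory that is at $z$ at this time stays in $\{p^0>0\}$ back to $\sigma=0$. Its starting point $x$ solves (2), by conservation of $Q$. Since $\rho(x)>0$, it is the only solution on the line. These trajectories carry the measure $(1-\theta)\mu$ at time $4R$, which gives $(1-\theta)T_\#\mu\le\mu$.

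**Step 2: The outliers leave.** Return to $\nu^V$ and put $s_*=4R/V$. The part of $p$ coming from $\nu$ is supported in $B_{R+sR}$. The other two parts lie within distance $R$ of $\pm sVe$. For $s\ge s_*$ these three sets are disjoint.

Hence, with probability $1-\theta$, the path lies in the first set for all $s\ge s_*$. Conditionally on this event, it is distributed on $[s_*,\infty)$ as the process of $(\mu,\nu)$.

Let $\psi_V(z)$ be the position at time $s_*$ of the $(\mu,\nu)$-trajectory from $z$. Let $T_V(z)$ be the starting point of the $(\mu,\nu^V)$-trajectory that is at $\psi_V(z)$ at time $s_*$. On the event above, $(Z_0,Z_1)$ has conditional law $(T_V,F)_\#\mu$. Since $|\nu^V|=1/(1-\theta)$, this proves (3).

**Step 3: Comparison with the line flow.** In the time $\sigma=Vs\in[0,4R]$, the normalized density and current of $(\mu,\nu^V)$ are
$$p^0+(1-\theta)\,\mathbb E\big[\rho(w-\sigma Y/V)-\rho(w)\big],\qquad J^0+\frac{1-\theta}V\,\mathbb E\big[Y\rho(w-\sigma Y/V)\big],$$
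where $Y\sim\nu$. They converge uniformly to $p^0$ and $J^0$. Also $|\psi_V(z)-z|\le4R^2/V$. Continuous dependence for ODEs proves (a).

Under the hypotheses of (b), we have $|\sigma Y/V|<r$ and $\mathbb EY=0$. Both corrections therefore vanish identically for $|w-z|\le r$, and for the same reason $\psi_V(z)=z$. Along the line-flow trajectory ending at $z$, conservation of (4) gives
$$|M(w)-M(z)|\le\frac{\theta\ell(z)}{2(1-\theta)}<r\rho(z).$$
So this trajectory never reaches distance $r$ from $z$, and it is also a trajectory of $(\mu,\nu^V)$. This proves (b). ∎

In (b), the required size of $V$ does not depend on how rapidly $\rho$ oscillates away from $z$. This is what will allow light tails.

## 5 The Counterfactual Event Horizon

Throughout this section $n\ge2$ and $0<\eta<1/10$.

### 5.1 Directions, Bulk and Deficit

**Directions.** Choose a rotation $O$ such that no nonzero vector of $\mathbb Q^n$ is parallel to a nonzero vector of $O\mathbb Q^n$. Since $n\ge2$, almost every rotation works.

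Let $e_1,e_3,e_5,\dots$ run cyclically through the $n$ standard basis vectors followed by $(1,\dots,1)/\sqrt n$. For odd $k$ put $e_{k+1}=Oe_k$. Then:

- $e_j$ and $e_k$ are not parallel when $0<|j-k|\le2n$;
- $e_k,e_{k+2},\dots,e_{k+2n-2}$ is a basis for every $k$.

Fix also unit vectors $f_k\perp e_k$.

**The bulk.** Let $\sum_i\alpha_i\delta_{x_i}$ be a finitely supported probability measure whose points $x_i\in\mathbb Q^n$ differ pairwise in every coordinate. Let $\beta$ be a smooth probability density supported in $[-1,1]$. We take $\beta$ constant near a closed interval $I$ with $(\int_I\beta)^n\ge1-\eta$. For large $N$ and small $\delta$ put
$$q(\tau)=\frac1{N\delta}\sum_{j=1}^N\beta\Big(\frac{\tau-j/N^2}\delta\Big),\qquad \rho_0(x)=\sum_i\alpha_i\prod_{l=1}^nq(x^l-x_i^l),\qquad\mu_0=\rho_0\,dx .$$
Thus each $x_i$ is replaced by a *cluster* of $N^n$ small *bumps* with rational centers. A line parallel to a coordinate axis meets at most one cluster.

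On cluster $i$ we use the quantile coordinates
$$u^l=\int_{-\infty}^{x^l-x_i^l}q(\tau)\,d\tau .$$
In these coordinates $\mu_0$ is $\alpha_i$ times Lebesgue measure on $(0,1)^n$, and the bumps are cubes of side $1/N$.

The *core* $\mathcal C$ is the union of the cubes, one in each bump, on which all $n$ arguments of $\beta$ lie in $I$. It satisfies $\mu_0(\mathcal C)\ge1-\eta$.

Construct $\nu_0$ and its core $\mathcal C'$ in the same way, starting from a second finitely supported measure and using the coordinates rotated by $O$. There is $r\in(0,1)$ such that each density is constant on the ball of radius $2r$ about every point of its core.

Choose $R_0$, independent of $N$ and $\delta$, with both supports in $B_{R_0}$. Let $\Gamma_k=B_{R_0}+\mathbb Re_k$. There are finitely many directions, so we can choose an integer $L_0$ with the following property. For $L\ge L_0$, the ball $B_{R_0}-Le_k$ misses $B_{2R_0}$ and every cylinder $\Gamma_j$ not parallel to $e_k$.

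**The deficit.** Put
$$m=\mu_0|_{\mathcal C}\otimes\nu_0|_{\mathcal C'},\qquad D(\pi)=\|(m-\pi)_+\| .$$
The deficit $D$ is nonincreasing in $\pi$ and $1$-Lipschitz for $\|\cdot\|$. For every kernel $K$ on $\mathbb R^n\times\mathbb R^n$,
$$D(K\pi)\le D(\pi)+\|m-Km\|.\tag{5}$$
This follows from $m-K\pi\le(m-Km)+K(m-\pi)_+$.

### 5.2 Gates

We now add small pieces to $\mu_0$ and $\nu_0$. *Gate $k$* has parameters $L_k\ge L_0$ and $\gamma_k,\theta_k\in(0,\eta2^{-k}]$. We describe it for odd $k$. For even $k$, exchange the two marginals.

- To *load* the gate is to add the faint *replica* $\gamma_k\rho_0(x+L_ke_k)\,dx$ to $\mu$.
- To *realize* it is to multiply this replica by $1+\cos(\lambda\langle x,f_k\rangle)$ and to add two outliers to $\nu$. The outliers are those of Lemma 4 with $e=e_k$ and $\theta=\theta_k$, slightly smoothed.

Suppose the gate is loaded but not yet realized. Let $\rho$ be the current density of $\mu$, with line masses $M,\ell$ in direction $e_k$. Let $\ell_0$ be the total line mass of $\rho_0$.

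The replica lies entirely behind $B_{R_0}$. On that ball, the modulation therefore adds $\gamma_k\ell_0\cos\phi$ to both $M$ and $\ell$, where $\phi=\lambda\langle z,f_k\rangle$ is constant along the line. For $x,z\in B_{R_0}$, equation (2) for the modulated density becomes
$$M(x)=(1-\theta_k)M(z)+\tfrac{\theta_k}2\big(\ell(z)-\gamma_k\ell_0(z)\cos\phi\big).\tag{6}$$
We regard $\phi$ as a free parameter and write the solution as $x=T_k(z,\phi)$, for $z$ in a domain $A_k$. There are two cases.

**Coarse gates, $k\le2n$.** Here $A_k=\{\rho_0>0\}$. The direction $e_k$ is a coordinate axis, say the $l$-th, and $\Gamma_k$ will contain only the bulk and this replica. Thus $M=(\gamma_k+u^l)\ell_0$ and $\ell=(1+\gamma_k)\ell_0$. The map $T_k$ is
$$u^l\longmapsto(1-\theta_k)u^l+\tfrac{\theta_k}2\big(1-\gamma_k-\gamma_k\cos\phi\big).\tag{7}$$
It can carry a point across many bumps.

**Fine gates, $k>2n$.** Here $A_k=\mathcal C$. On $B_{2R_0}$, the density $\rho$ will always be $\rho_0$ plus a constant. We require
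$$2\theta_k\ell<2^{-k}r\rho\quad\text{on }\mathcal C.\tag{8}$$
Then (6) is solved by
$$T_k(z,\phi)=z+\frac{\theta_k}{\rho(z)}\Big(\tfrac12\ell(z)-M(z)-\tfrac12\gamma_k\ell_0(z)\cos\phi\Big)e_k,\tag{9}$$
which moves $z$ by less than $2^{-k}r$.

**The noise of a gate.** For $z\in A_k$, let $K_k(z,\cdot)$ be the law of $T_k(z,\phi)$ with $\phi$ uniform on $[0,2\pi]$. For $z\notin A_k$, put $K_k(z,\cdot)=0$. On $\mathbb R^n\times\mathbb R^n$, odd kernels act on the first factor and even kernels on the second. We need two properties.

First, $K_k$ depends on the current measures only through the density of its own marginal in $\Gamma_k$. It is therefore unchanged when a replica $j$ with $0<|j-k|\le2n$ is added or modulated. The same holds when the outliers of such a gate are added sufficiently far away.

Second, $K_k(z,\cdot)$ is absolutely continuous with respect to length on $z+\mathbb Re_k$. Since any $n$ consecutive directions on one side form a basis, the composition
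$$H_k=K_{k+2n-2}\cdots K_{k+2}K_k$$
is diffuse. Let $\mathcal H_k$ apply $H_k$ and $H_{k+1}$ to their respective factors. Then
$$K_{k+2n}\mathcal H_k=\mathcal H_{k+1}K_k.\tag{10}$$

The induction maintains the following statement.

> **$(I_k)$** The measures $\mu,\nu$ have smooth compactly supported densities. Gates $1,\dots,k-1$ are realized, gates $k,\dots,k+2n-1$ are loaded, and
> $$D\big(\mathcal H_k\,\Pi(\mu,\nu)\big)<\eta .$$

### 5.3 Independence in the Presence of Noise

**Lemma 5 (The Initial Pair).** *Starting from $(\mu_0,\nu_0)$, load gates $1,\dots,2n$ with $L_k=L_0$ and $\gamma_k=\theta_k=\theta:=\eta4^{-n}$. If $N$ is large enough and then $\delta$ is small enough, $(I_1)$ holds.*

**Proof.** **Step 1: The bump labels are independent.** Both measures are finite sums of bumps. Their centers are points $a\in\mathbb Q^n$ and $b\in O\mathbb Q^n$ respectively, and all bumps lie in a fixed ball $B_R$. By the choice of $O$, the points $(1-t)a+tb$ are distinct for distinct pairs $(a,b)$ whenever $0<t<1$.

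Choose $t_0\in(0,\frac12)$ so that $8Rt_0$ is less than the smallest distance between two centers of the same measure. For small $\delta$, the tubes of radius $\sqrt n\,\delta$ about the segments $t\mapsto(1-t)a+tb$ are disjoint on $[t_0,1-t_0]$. The path $Z$ stays in one tube during this interval. The probability of tube $(a,b)$ is the product of the two normalized bump masses.

On that event, $|Z_0-a|$ and $|Z_1-b|$ are at most $4Rt_0+\sqrt n\,\delta$. For small $\delta$, this forces $Z_0$ into bump $a$ and $Z_1$ into bump $b$. Hence $\Pi(\mu,\nu)$ and $\mu\otimes\nu$ give the same mass to every product of two bumps.

**Step 2: The noise erases the position within a b bump.** By (7), $H_1$ acts on each cluster by $u\mapsto(1-\theta)u+\xi$. The random vector $\xi$ has a density that depends only on $\theta$ and $n$.

Translation is continuous in $L^1$. So for $z,z'$ in the same bump, $\|H_1(z,\cdot)-H_1(z',\cdot)\|\le\omega(N)$, where $\omega(N)\to0$ independently of $\delta$. The same holds for $H_2$. Both kernels vanish off the bulk, so Step 1 gives
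$$\big\|\mathcal H_1\big(\Pi(\mu,\nu)-\mu_0\otimes\nu_0\big)\big\|\le2\omega(N).$$

For each value of $\xi$, the map $u\mapsto(1-\theta)u+\xi$ sends Lebesgue measure to the uniform law on a subcube of volume $(1-\theta)^n$. Since $m\le\mu_0\otimes\nu_0$, it follows that
$$D\big(\mathcal H_1(\mu_0\otimes\nu_0)\big)\le1-(1-\theta)^{2n}\le\eta/4 .$$
Choose $N$ with $2\omega(N)<\eta/2$. ∎

### 5.4 Removing the Noise

Step $k$ of the induction will load gate $k+2n$ and realize gate $k$. For $k\le2n$ we take $L_{k+2n}=L_0$ and choose the outlier distance $V_k$ during the step.

After step $2n$, we fix all later distances in advance. Choose a large $R_{2n+1}$ such that both measures are supported in $B_{R_{2n+1}}$, and for $k>2n$ set
$$L_{k+2n}=R_k^2,\qquad V_k=R_k^5,\qquad R_{k+1}=R_k^6.\tag{11}$$
We require $R_{2n+1}>\max(2R_0,L_0,16/r)$. We also take it so large that the balls of radius $R_k+1$ about $\pm V_ke_k$ miss $B_{2R_0}$ and all cylinders not parallel to $e_k$.

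To obtain positivity, fix smooth functions $0\le\chi_k\le1$ that equal $1$ on $B_{R_k}$ and are supported in $B_{R_{k+1}}$.

**Proposition 6 (One Step).** *If $(I_k)$ holds, one can reach $(I_{k+1})$ by loading gate $k+2n$, realizing gate $k$, and, when $k>2n$, adding a floor $h_k\chi_k\,dx$ to both measures. The positive numbers $\gamma_{k+2n}$, $\theta_{k+2n}$ and $h_k$ can be taken below any prescribed bound. For $k>2n$, the new measures are supported in $B_{R_{k+1}}$.*

**Proof.** By symmetry let $k$ be odd. In each use of Lemma 3 below, the marginals on $B_{2R_0}$ are uniformly bounded, because no replica or outlier meets that ball.

**Step 1: Load the next gate.** Add replica $k+2n$. This does not change $\mathcal H_k$. As $\gamma_{k+2n}\to0$, the coupling converges weakly to the old one, by Lemma 2(c). By Lemma 3, the strict inequality in $(I_k)$ persists for small $\gamma_{k+2n}>0$. Fix such a value and call the new pair $(\mu,\nu)$ again.

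Now let $\theta_{k+2n}\to0$. Condition (8) eventually holds. The maps (9) converge to the identity in $C^1$ near $\mathcal C$, uniformly in $\phi$, so $\|m-K_{k+2n}m\|\to0$. By (5) and (10), for small $\theta_{k+2n}>0$,
$$D\big(\mathcal H_{k+1}\,K_k\Pi(\mu,\nu)\big)<\eta.\tag{12}$$
The diffuse kernel $\mathcal H_{k+1}$ is now fixed. It remains to imitate $K_k$ in the weak sense.

**Step 2: Modulate replica $k$.** Let $\mu^\lambda$ be the modulated measure, with $\lambda\in\mathbb N$. Let $F$ and $F^\lambda$ be the maps of Lemma 2 for $(\mu,\nu)$ and $(\mu^\lambda,\nu)$.

We claim that $F^\lambda\to F$ $\mu$-almost everywhere on $B_{R_0}$. The replica is at positive distance from that ball. So for an initial time interval independent of $\lambda$, it does not affect $p$ or $J$ near the trajectories starting there. On compact subsets of $(0,\infty)\times\mathbb R^n$, the functions $p^\lambda,J^\lambda$ converge uniformly to $p,J$, because $\mu^\lambda\to\mu$ weakly and $\nu$ has a smooth density. Lemma 2(b) proves the claim.

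Put $T^\lambda(z)=T_k(z,\lambda\langle z,f_k\rangle)$. By (6), this is the map $T$ of Lemma 4 for $\mu^\lambda$, restricted to $A_k$. Define
$$\pi^\lambda=|\nu|\,(T^\lambda,F^\lambda)_\#(\mu|_{A_k}).$$
Its marginals are at most $2|\nu|\mu^\lambda$ and $|\mu^\lambda|\nu$.

Let $z$ have law proportional to $\mu|_{A_k}$. By the claim and the Riemann–Lebesgue lemma,
$$\big(z,\ F^\lambda(z),\ \lambda\langle z,f_k\rangle\bmod2\pi\big)\longrightarrow\big(z,F(z),\phi\big)$$
in law, where $\phi$ is uniform and independent of $z$. By (7) or (9), the map $T_k$ is continuous at almost every $(z,\phi)$. Therefore
$$\pi^\lambda\longrightarrow K_k\Pi(\mu,\nu)\quad\text{weakly}.$$
By Lemma 3 and (12), we can fix $\lambda$ with $D(\mathcal H_{k+1}\pi^\lambda)<\eta$.

**Step 3: Add the outliers.** Since $\mu^\lambda=\mu$ on $A_k$, inequality (3) gives
$$\Pi(\mu^\lambda,\nu^V)\ \ge\ \pi^{\lambda,V}:=|\nu|\,(T_V,F^\lambda)_\#(\mu|_{A_k}).$$

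If $k\le2n$, Lemma 4(a) gives $\pi^{\lambda,V}\to\pi^\lambda$ weakly as $V\to\infty$. By Lemma 3, $D(\mathcal H_{k+1}\pi^{\lambda,V})<\eta$ for large $V$. Choose such a $V_k$ for which the outliers also miss $B_{2R_0}$ and the nonparallel cylinders.

If $k>2n$, apply Lemma 4(b) with $R=2R_k^2$. The modulation at most doubles $\ell$, so (8) gives the required bound on the line mass. Moreover $V_k=R_k^5>4R^2/r$. Hence $\pi^{\lambda,V_k}=\pi^\lambda$ exactly, however large $\lambda$ is.

In both cases, monotonicity of $D$ yields
$$D\big(\mathcal H_{k+1}\,\Pi(\mu^\lambda,\nu^{V_k})\big)<\eta .$$
Replace the two atoms by smooth bumps of the same masses and of small radius. By Lemmas 2(c) and 3, the inequality persists. None of the changes in Steps 2 and 3 alters $\mathcal H_{k+1}$.

**Step 4: Add the floor.** Let $k>2n$, so that all loaded gates are fine. As $h_k\to0$, the coupling converges weakly and the finitely many conditions (8) persist.

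The floor does change the kernels. By (9), however, each $K_j(z,\cdot)$ is an arcsine law on a fixed line, whose center and positive width converge as $h_k\to0$. So it converges in norm for every $z$. Dominated convergence, applied one factor at a time, gives the same conclusion for $H_{k+1}(z,\cdot)$ and $H_{k+2}(z,\cdot)$.

Since the marginals are bounded on $B_{R_0}$, this change of kernels contributes $o(1)$ to the deficit. Lemma 3 handles the change of coupling. Thus $(I_{k+1})$ holds for small $h_k>0$. The support bound follows from (11). ∎

## 6 The Causal Uncertainty Principle

**Theorem 7 (Total Identity Loss).** *Let $n\ge2$ and $\varepsilon>0$. Let $\Psi:[0,\infty)\to(0,\infty)$ be increasing, and let $\mathcal U$ be a nonempty weakly open set of pairs of probability measures on $\mathbb R^n$. There is a pair $(\mu,\nu)\in\mathcal U$ with the following properties.*

*(i) Both measures have strictly positive $C^\infty$ densities and finite moments of all orders, and*
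$$\int\Psi(|x|)\,(\mu+\nu)(dx)<\infty .$$

*(ii) The velocity $v$ is $C^\infty$ on $(0,1)\times\mathbb R^n$, and the flow-matching process $Z$ is unique in law.*

*(iii) Its endpoints satisfy*
$$d_{\rm TV}\big(\mathrm{Law}(Z_0,Z_1),\ \mu\otimes\nu\big)\le\varepsilon .$$

**Proof.** We may assume $\Psi(\tau)\ge e^\tau$.

**Step 1: The limiting densities.** The finitely supported pairs allowed in Section 5.1 are weakly dense. Choose one in $\mathcal U$. Take $\eta\le\varepsilon/17$ so small, and then $N$ so large and $\delta$ so small, that two things hold: Lemma 5 applies, and $\mathcal U$ contains every pair within total variation distance $7\eta$ of $(\mu_0,\nu_0)$.

Apply Proposition 6 repeatedly, and let $(\mu_k,\nu_k)$ be the pair in $(I_k)$. At step $k>2n$, choose $\gamma_{k+2n}$, $\theta_{k+2n}$ and $h_k\int\chi_k$ below
$$\frac{\eta\,2^{-k-2n}}{\Psi(R_{k+2n+1})},$$
and arrange that $h_k\|\chi_k\|_{C^k}\le2^{-k}$. This is possible because the radii were fixed in advance.

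The replicas add mass at most $2\eta$ to each measure, and the floors add at most $\eta$. As long as the total masses are at most $2$, the outliers add at most $4\eta$. By induction, the total masses never exceed $1+7\eta$.

Each replica is modified only once, and all pieces belonging to gate $j>2n$ lie in $B_{R_{j+1}}$. So $\mu_k$ and $\nu_k$ converge, in total variation weighted by $\Psi(|x|)$, to measures $\mu\ge\mu_0$ and $\nu\ge\nu_0$. Their normalizations lie in $\mathcal U$.

Each limiting density is a locally finite sum of smooth pieces, plus the total floor $\sum_kh_k\chi_k$. The total floor is strictly positive and has bounded derivatives of every order. This proves (i).

**Step 2: Smoothness of the velocity.** Expand $p$ and $J$ bilinearly in the two measures. A term containing a total floor is smooth on $(0,\infty)\times\mathbb R^n$: put all derivatives on the floor and use the moments of the other measure.

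Every remaining term pairs two compactly supported smooth pieces. By (11), apart from finitely many, these pieces lie at distances $(1+o(1))R_k^2$ or $(1+o(1))R_k^5$ from the origin. Each of these distances is used by only one marginal, and the ratios of consecutive distances tend to infinity.

If $(s,x+sy)$ lies in a given compact subset of $(0,\infty)\times\mathbb R^n$, then $1+|x|$ and $1+|y|$ are comparable. So only finitely many pairs of pieces contribute on that set.

Thus $p$ and $J$ are smooth, and $p>0$. The same decomposition shows that the velocities of $(\mu_k,\nu_k)$ converge to $v$ locally uniformly on $(0,1)\times\mathbb R^n$.

A continuous path on $[0,1]$ that solves the ODE on $(0,1)$ is determined by its value at $t=1/2$. The law of that value is prescribed, which proves (ii).

**Step 3: Convergence of the processes.** Let $Z^k$ be the process of $(\mu_k,\nu_k)$. By Jensen's inequality and the moment bounds, $\mathbb E|Z_0^k|^2$ and $\mathbb E\int_0^1|\dot Z^k_t|^2dt$ are bounded. So the $Z^k$ are tight in $C([0,1];\mathbb R^n)$.

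Every limit in law solves the limiting ODE on $(0,1)$ and has the correct law at $t=1/2$. It therefore has the law of $Z$. In particular, $\Pi_k:=\Pi(\mu_k,\nu_k)$ converges weakly to $\Pi:=\Pi(\mu,\nu)$.

**Step 4: The deficit passes to the limit.** Let $g\in C_c(\mathbb R^n\times\mathbb R^n)$ with $0\le g\le1$. For $k>2n$, the kernel $\mathcal H_k$ has mass at most one and moves points by at most $2^{1-k}$. By $(I_k)$ and uniform continuity of $g$,
$$\int g\,dm-\eta\ \le\ \int g\,d(\mathcal H_k\Pi_k)\ \le\ \int g\,d\Pi_k+o(1).$$
Letting $k\to\infty$ and taking the supremum over $g$ gives $D(\Pi)\le\eta$.

Both $\Pi$ and $\mu\otimes\nu$ dominate $m\wedge\Pi$, which has mass at least $(1-\eta)^2-\eta$. Both have the same total mass, which is at most $(1+7\eta)^2$. After normalization, their total variation distance is at most
$$1-\frac{(1-\eta)^2-\eta}{(1+7\eta)^2}\le17\eta\le\varepsilon .\qquad∎$$

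**Remark (Where the Information Goes).** Between any two interior times the flow is smooth and injective. The horizons are at $t=0$ and $t=1$, where the gates accumulate. Both $Z_0$ and $Z_1$ are functions of $Z_{1/2}$, but they read nearly independent parts of it, like the odd and even binary digits of a uniform random number.

### 6.1 Consequences for Solvers

**Corollary 8 (No Solver Restores Identity).** *Let $(\mu,\nu)$ be as in Theorem 7.*

*(a) Let $x\mapsto\zeta(x)$ be a Borel selection, on a set of full $\mu$-measure, of continuous paths on $[0,1]$ that start at $x$ and solve the ODE on $(0,1)$. Then for every $0<t<1$,*
$$d_{\rm TV}\big((\zeta_t)_\#\mu,\ \mathrm{Law}(X_t)\big)\ge1-\varepsilon .$$

*(b) Let $\tilde Z^j$ be a tight sequence of continuous processes with $\tilde Z^j_{1/2}\to X_{1/2}$ in law. Suppose that for each $0<t<1$,*
$$\tilde Z^j_t-\tilde Z^j_{1/2}-\int_{1/2}^tv_\tau(\tilde Z^j_\tau)\,d\tau\longrightarrow0\quad\text{in probability}.$$
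*Then $\tilde Z^j\to Z$ in law.*

**Proof.** (a) A solution is determined by its value at time $t$. So $\zeta_t$ is an injective Borel map, and its range $E$ is a Borel set of full $(\zeta_t)_\#\mu$-measure. If $Z_t\in E$, then $Z=\zeta(Z_0)$, so $(Z_0,Z_1)$ lies on the graph of $\zeta_1$. This graph is $\mu\otimes\nu$-null. By Theorem 7(iii), $\mathbb P(Z_t\in E)\le\varepsilon$.

(b) Since $v$ is continuous, every limit in law solves the ODE on $(0,1)$. It also has the correct law at $t=1/2$, so it has the law of $Z$. ∎

The residual in (b) may combine regression error, discretization error and adaptive noise of the kind proposed by Wu, Xie and Li.

### 6.2 The Identity That Must Remain

For a probability density $\mu$ with finite second moment and differential entropy $h(\mu)\in[-\infty,\infty)$, put
$$\sigma_\mu^2=\frac1n\mathbb E|X-\mathbb EX|^2,\qquad\kappa_\mu=\frac{e^{2h(\mu)/n}}{2\pi e\,\sigma_\mu^2}\in[0,1].$$
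The next result is a quantitative form of the Jensen argument by which Liu et al. (2023) show that rectification reduces transport cost.

**Theorem 9 (Residual Correlation).** *Let $\mu,\nu$ be probability densities with finite second moments. Every flow-matching process satisfies*
$$\frac{\mathbb E\langle Z_0-\mathbb EZ_0,\ Z_1-\mathbb EZ_1\rangle}{n\,\sigma_\mu\sigma_\nu}\ \ge\ \cos\Big(\frac\pi2\sqrt{1-\kappa_\mu\kappa_\nu}\Big).$$
*The left side is strictly positive, even if $\kappa_\mu\kappa_\nu=0$. Equality holds for isotropic Gaussians.*

**Proof.** Translate and dilate so that both laws are centered and $\sigma_\mu=\sigma_\nu=1$. For $0\le\varphi<\pi/2$ put
$$U_\varphi=\cos\varphi\;W_{\tan\varphi},\qquad A=X\cos\varphi+Y\sin\varphi,\qquad B=-X\sin\varphi+Y\cos\varphi .$$
The path $U$ runs from $Z_0$ to $Z_1$. At time $\varphi$ it has the law of $A$, and its velocity field is $\mathbb E[B\mid A]$. With $\Delta=B-\mathbb E[B\mid A]$, we get
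$$\mathbb E|U_\varphi|^2=n,\qquad\mathbb E|U_\varphi'|^2=n-\mathbb E|\Delta|^2 .$$

The bijection $(X,Y)\mapsto(A,\Delta)$ preserves Lebesgue measure. Hence $\Delta$ has a density, and $\mathbb E|\Delta|^2>0$. Subadditivity of entropy and the Gaussian entropy bound give
$$h(\mu)+h(\nu)=h(A,\Delta)\le\frac n2\log(2\pi e)+\frac n2\log\Big(2\pi e\,\frac{\mathbb E|\Delta|^2}n\Big).$$
Thus $\mathbb E|\Delta|^2\ge n\kappa_\mu\kappa_\nu$.

The curve $U/\sqrt n$ lies on the unit sphere of $L^2$. Its speed is less than $1$ and at most $\sqrt{1-\kappa_\mu\kappa_\nu}$. The angle between its endpoints is at most its length, which proves both inequalities. For isotropic Gaussians $\kappa_\mu=\kappa_\nu=1$, so both sides equal $1$. ∎

## 7 Discussion and Implications

### 7.1 What Cannot Be Improved

Three features of Theorem 7 are necessary.

- The error cannot be zero, by Theorem 9.
- Smooth examples cannot be compactly supported, by Lemma 2.
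- The dimension must be at least two. On the line, a smooth flow with positive density conserves quantiles, so $Z_1$ is the monotone rearrangement of $Z_0$.

Compact support gives no protection at a fixed measurement resolution. The pairs $(\mu_k,\nu_k)$ are smooth and compactly supported, yet their deterministic couplings converge weakly to the nearly independent one.

### 7.2 The Scope of the Result

The distance of the intervention plays no role. We may choose $\mathcal U$ to be a small neighborhood of a pair $(\mu_*,\mu_*)$, and we may translate $\nu$ by any vector afterwards. The loss comes from fine structure in the bulk together with an arbitrarily small amount of distant mass.

Theorem 7 is a worst-case statement about flows between two data distributions, and both marginals are designed. It makes no claim about a Gaussian source. Its tail condition is asymptotic: the proof bounds neither the numerical size of the moments nor the height of the distant bumps.

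## 8 Conclusion and Future Work

Flow matching is meant to turn an independent coupling into a map. In every dimension $n\ge2$, it can instead return that coupling almost unchanged, even between positive smooth densities with light tails. Integrating an ODE therefore does not by itself guarantee that a counterfactual preserves identity.

We leave three questions open. Can near-independence occur for bounded densities? Can total variation be replaced by mutual information? Are such pairs dense in a Wasserstein metric that also controls moments?
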